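# Recovering Smooth, Serially Dependent Microstructure Noise in Total Variation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether high-frequency prices say as much about the law of the microstructure noise as the noise itself would. The efficient price is an Itô semimartingale, possibly with jumps, observed at irregular times. The noise is stationary and independent of the efficient price. It may be non-Gaussian and serially dependent, and its law is an unknown member of a given nonparametric class. We assume that its log-densities have smoothness $\beta>2$, and that its memory, the entropy of the class and the jump activity satisfy an explicit inequality. From $n$ prices we construct $n$ random variables whose joint law approaches that of the demeaned noise in total variation, even conditionally on the efficient price. Every location-invariant procedure for observed noise therefore has a feasible version with the same limit theory. The condition $\beta>2$ is sharp. The conclusion fails for a class of Markov chains with $\beta=2$, and for $\beta<2$ serial dependence can be consistently detectable in the noise and undetectable in the prices.

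## 1 Introduction

A transaction price is usually modeled as an efficient price plus microstructure noise. The noise measures trading frictions, and its dependence structure affects how volatility should be estimated; see Jacod, Li and Zheng (2019) and Da and Xiu (2021). It is, however, never observed.

Jacod, Li and Zheng (2017) raised the problem of learning the distribution and the dependence of the noise from prices, and gave estimators of its joint moments. In the simulations of their 2013 preprint, the estimated auto-covariances nearly coincide with the infeasible ones computed from the noise. Li, Laeven and Vellekoop (2020) proposed other estimators of the auto-covariances, and Li and Linton (2022) estimated arbitrary moments of noise that may be endogenous and nonstationary. Chang, Delaigle, Hall and Tang (2018) estimated the density of i.i.d. symmetric noise. In nonparametric regression with independent errors, Akritas and Van Keilegom (2001) studied the error distribution function, and Efromovich (2005) showed that the error density can be estimated as accurately as by an oracle who sees the errors.

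Each of these results concerns one kind of target. A transition density, a hidden order-flow model, an extreme quantile or a test of the Markov property would each need a new analysis of the effect of the latent price.

Is there any question about the law of the noise that the oracle can answer better than the statistician? If there is none under some conditions, where do those conditions stop?

In this article we answer both questions for stationary noise that is independent of the efficient price. We construct a randomized function of the returns whose output cannot be distinguished asymptotically from the demeaned noise, even by someone who knows the true law and the whole efficient price path (Theorem 3.1). The result requires log-densities of smoothness $\beta>2$, and an inequality between the memory of the noise, the size of the class of laws and the jump activity. Under these conditions, observing the returns is asymptotically equivalent, in Le Cam's sense, to observing the demeaned noise. Rates, limit laws, powers of tests and optimal constants all carry over. For $\beta\le2$ this fails, even for a very small class of Markov chains with Gaussian marginals (Theorem 3.4).

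Asymptotic equivalence was brought to noisy high-frequency data by Reiß (2011), where the parameter is the volatility and the noise is Gaussian and white. Carter (2007) treated Gaussian regression with unknown variance. We know of no earlier equivalence result in which the parameter is the law of a latent, dependent, non-Gaussian error process.

Several ingredients have precedents. Centering by a neighboring local average comes from Jacod, Li and Zheng (2017). Han and Niles-Weed (2024) proved that randomly permuted independent variables are nearly i.i.d., and we use a cruder bound of the same type. Our correction step is related to the data sharpening of Choi and Hall (1999). Completing a sample with simulated observations is studied by Axelrod et al. (2024), and our two-stage sample splitting follows Nussbaum (1996).

Section 2 gives the setting and examples. Section 3 contains the construction and the results, and Section 4 concludes. All proofs are in Appendix A.

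## 2 Setting and assumptions

The efficient log-price is an Itô semimartingale on a filtered space $(\Omega,\mathcal F,(\mathcal F_t),\mathbb P)$:
$$X_t=X_0+\int_0^tb_s\,ds+\int_0^t\sigma_s\,dW_s+\delta\star(\mu-\nu)_t. \tag{2.1}$$
Here $W$ is a Brownian motion and $\mu$ is a Poisson random measure with intensity $\nu(dt,dz)=dt\otimes\lambda(dz)$. At stage $n$ we observe
$$Y_i=X_{T(n,i)}+\chi_i,\qquad i=1,\dots,n, \tag{2.2}$$
where $0=T(n,0)<T(n,1)<\cdots$ are stopping times. Fix $r\in[1,2]$ and $A>0$.

**Assumption (H-$r$):** We have $|b|,|\sigma|\le A$ and $|\delta(\omega,t,z)|\le J(z)\le A$, where $J$ is non-random and $\int J^r\,d\lambda\le A$. Moreover $T(n,i)-T(n,i-1)\le A/n$.

We write $\|Q-Q'\|=\sup_E|Q(E)-Q'(E)|$ and $h^2(Q,Q')=\int(\sqrt{dQ}-\sqrt{dQ'})^2$. The translate of a law $Q$ by a vector $u$ is $Q[u]$. The vector of ones is $\mathbf 1$, and $D=\sum_j\partial_j$ is the derivative in its direction.

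If $P$ is the law of a stationary sequence $(\chi_i)_{i\in\mathbb Z}$, then $P_m$ is the law of $(\chi_1,\dots,\chi_m)$. We denote by $P^{(\ell)}$ the stationary Markov chain of order $\ell$ whose $(\ell+1)$-dimensional marginal is $P_{\ell+1}$.

**Assumption (NO):** The sequence $\chi$ is independent of $\mathcal F_\infty$. Its law belongs to a given class $\mathcal P$ of stationary centered laws. There are constants $L,v,a>0$ and $\beta=2+\alpha\in(2,3]$ such that, for all $P\in\mathcal P$ and $m,\ell\ge1$:

(i) *Memory.* We have $\mathbb E\chi_0^8\le L$ and $\|P_m-P^{(\ell)}_m\|\le Lm\ell^{-v}$. The joint law of $(\chi_i)_{i\le0}$ and $(\chi_i)_{i>\ell}$ is within total variation $L\ell^{-v}$ of the product of their laws.

(ii) *Smoothness.* $P_m$ has a density $e^{-H_m}$, where $H_m$ is $C^2$ and $\nabla^2H_m$ has operator norm at most $L$. Put $H_0=0$ and $V_m(x)=H_m(x)-H_{m-1}(x_1,\dots,x_{m-1})$. For each $x$, the function $c\mapsto D^2V_m(x+c\mathbf 1)$ is bounded by $L$ and is $\alpha$-Hölder with constant $L$.

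(iii) *Entropy.* For each $\eta\in(0,1)$, the set $\{P_m:P\in\mathcal P\}$ is covered by at most $\exp(L\eta^{-a})$ Hellinger balls of radius $\eta\sqrt m$ with centers in that set.

**Proposition 2.1.** *The centered stationary laws in each of the following classes satisfy (NO) for every $v$.*

*(a) Gaussian autoregressions of order $p$, with coefficients in a compact subset of the causal stationarity region and innovation variance in a compact subset of $(0,\infty)$. Here $\beta=3$ and any $a>0$ is allowed.*

*(b) Bid-ask models $\chi_i=s(I_i)+u_i$. Here $I$ is a Markov chain on a fixed finite set with transition probabilities at least $1/L_0$, and $|s|\le L_0$. The $u_i$ are i.i.d., independent of $I$, with density $e^{-V}$ and $\mathbb Ee^{|u_1|/L_0}\le L_0$. The functions $V'$ and $V''$, and the $\alpha$-Hölder constant of $V''$, are bounded by $L_0$. The chain, $s$ and $V$ are all unknown. Any $a>1/\beta$ is allowed.*

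*(c) Markov chains of order $p$ with transition density $\exp(-V(y)-F(x,y))$, where $F$ ranges over a bounded subset of the Hölder space $C^s(\mathbb R^{p+1})$, $s>2$. The function $V$ is fixed, $V''$ is bounded and Lipschitz, and $e^{-V}$ has an exponential moment. Here $\beta=s\wedge3$ and any $a>(p+1)/s$ is allowed.*

**Remark 2.2.** No regularity of $\sigma$ is assumed, and the observation times may depend on $X$. The bounds on the coefficients serve to make the results uniform. By the usual localization, Theorem 3.1 holds for any single process satisfying them locally, with $|\delta|\wedge1$ in place of $|\delta|$. For $r=2$ this includes every price process allowed by Assumption (H) of the 2013 preprint of Jacod, Li and Zheng.

**Remark 2.3.** A constant added to all the $\chi_i$ can be absorbed in $X_0$. Our target is therefore the demeaned noise
$$\chi^\circ=(\chi_i-\bar\chi)_{1\le i\le n},\qquad \bar\chi=\frac1n\sum_{i=1}^n\chi_i .$$

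## 3 Reconstruction of the noise

### 3.1 The construction

We assume
$$\frac1v+\frac a{2+a}<\frac{3-r}{4(r+1)}. \tag{3.1}$$
Choose $\theta$ strictly between the two sides, so that $\theta<1/4$. Then choose $\kappa$ and $\gamma$ with
$$\frac1v<\kappa<\theta-\frac a{2+a},\qquad \frac\theta{3-r}<\gamma<\frac1{4(r+1)},$$
and set
$$\begin{gathered}m=\lceil n^\theta\rceil,\quad \ell=\lceil n^\kappa\rceil,\quad \vartheta=n^{-\gamma},\quad \varsigma^2=mn^{-3/4},\\ g=\lceil n^{1/12}\rceil,\quad k=g\Big\lceil\frac{\sqrt n}{gm}\Big\rceil,\quad B=\Big\lfloor\frac n{k(m+\ell)}\Big\rfloor .\end{gathered} \tag{3.2}$$

We use a known result (Birgé, 2006; Baraud and Birgé, 2018). For any finite family $\mathcal Q$ of laws there is a $\mathcal Q$-valued estimator $\widehat Q$ which, applied to $M$ i.i.d. observations with an arbitrary law $Q$, satisfies
$$\mathbb E\,h^2(\widehat Q,Q)\le K\Big(\min_{Q'\in\mathcal Q}h^2(Q',Q)+\frac{1+\log|\mathcal Q|}M\Big), \tag{3.3}$$
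with $K$ universal. In dimension $j$, take the centers in (NO)(iii) for $\eta=n^{-1/(2+a)}$. Let $\mathcal Q_j$ consist of their translates by $t\mathbf 1$, for $t\in[-1,1]\cap n^{-1}\mathbb Z$. To *fit* a sample in $\mathbb R^j$ means to apply this estimator with $\mathcal Q_j$.

All auxiliary random variables below are independent of each other and of the model.

**Step 1: cutting.** Piece $i$ is the vector $Y_{[i]}$ of the $m$ consecutive prices starting at index $(i-1)(m+\ell)+1$. Successive pieces are thus separated by gaps of length $\ell$. For $w=1,\dots,B$, window $w$ consists of pieces $(w-1)k+1,\dots,wk$, and $\bar Y_w$ is the average of its $km$ prices.

Draw $U$ uniformly on $[1,2]$. Call $w$ *eligible* if $3\le w\le B-1$ and $m$ does not divide $w$. Retain an eligible window if
$$|\bar Y_{w+1}-\bar Y_{w-2}|\le U\vartheta. \tag{3.4}$$
For each of the $N$ pieces in retained windows, put $Z_i=Y_{[i]}-\bar Y_{w-1}\mathbf 1$, where $w$ is the window of the piece. If fewer than $B/2$ windows are retained, stop and output $0$.

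**Step 2: measuring the centering error.** Let $\bar Z_i$ be the mean of the coordinates of $Z_i$. Divide each retained window into groups of $g$ consecutive pieces. Let $\widehat\tau$ be the average of $\bar Z_i\bar Z_{i'}$ over all pairs $i\ne i'$ lying in a common group. Round $\widehat\tau$ down to the grid $n^{-1/48}(nm)^{-1/2}(\mathbb Z+U')$, where $U'$ is uniform on $[0,1]$. Add $\varsigma^2$ and call the result $\tau$.

**Step 3: shuffling.** Draw $G_1,\dots,G_{m-1}$ i.i.d. $\mathcal N(0,\varsigma^2)$. *Round* $j$ consists of the retained windows with $w\equiv j \pmod m$. Add $G_j\mathbf 1$ to every $Z_i$ of round $j$. Then permute all $N$ pieces uniformly at random.

**Step 4: sharpening.** Given a fitted density $e^{-\widehat H}$ on $\mathbb R^m$, let $\widehat S$ be $D\widehat H$ clipped to $[-2\sqrt m\log n,\,2\sqrt m\log n]$, and put
$$\mathcal T(x)=x-\frac\tau2\,\widehat S(x)\mathbf 1. \tag{3.5}$$
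Fit the first half of the shuffled pieces, and apply the resulting $\mathcal T$ to each piece of the second half. Then fit the transformed second half, and apply the new $\mathcal T$ to each piece of the first half.

**Step 5: reassembling.** Fit the $N$ transformed pieces. Append independent draws from the fitted law until there are $N^*=\lceil n/(m+\ell)\rceil+1$ pieces. Lay them in a row, with gaps of length $\ell$.

To fill the gap between pieces $i$ and $i+1$, use the pieces whose index is congruent to $i+2$ modulo $3$. From each of them extract $\lfloor m/(4\ell)\rfloor$ segments of length $3\ell$, separated by $\ell$ values, and fit these segments. Draw the gap from the fitted conditional law of the middle $\ell$ coordinates, given the $\ell$ values on each side.

Finally keep the first $n$ values and subtract their mean. The result is $\widetilde\chi\in\mathbb R^n$.

### 3.2 Equivalence results

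**Theorem 3.1.** *Assume (H-$r$), (NO) and (3.1). Then*
$$\mathbb E\,\big\|\mathcal L(\widetilde\chi\mid\mathcal F_\infty)-\mathcal L(\chi^\circ)\big\|\longrightarrow0,$$
*uniformly over $P\in\mathcal P$ and over all price processes and observation times satisfying (H-$r$).*

When $v$ can be taken arbitrarily large, (3.1) reads $a<2/3$ for $r=1$ and $a<2/11$ for $r=2$. So for $r=1$ the theorem covers the bid-ask models of Proposition 2.1 for every $\beta>2$, and the Markov chains when $s>3(p+1)/2$. For $r=2$ it covers the Gaussian autoregressions, and the Markov chains when $s>11(p+1)/2$.

**Corollary 3.2.** *Assume (H-$r$), (NO) and (3.1).*

*(a) Let $\Psi_n$ be measurable maps on $\mathbb R^n$ with $\Psi_n(x+c\mathbf 1)=\Psi_n(x)$ for all $c$. Then $\|\mathcal L(\Psi_n(\widetilde\chi))-\mathcal L(\Psi_n(\chi_1,\dots,\chi_n))\|\to0$, with the uniformity of Theorem 3.1. If the infeasible statistic converges in law, the feasible one converges $\mathcal F_\infty$-stably in law to the same limit, independent of $\mathcal F_\infty$.*

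*(b) For any given law of the efficient price and the observation times, the experiments that observe $(Y_i-Y_{i-1})_{2\le i\le n}$ and $\chi^\circ$, with parameter $P\in\mathcal P$, are asymptotically equivalent in Le Cam's sense.*

**Remark 3.3.** The centering errors in Step 1 are of order $n^{-1/4}$. Their sum of squares is of order $\sqrt n$, so they cannot be neglected in total variation. Shuffling destroys their persistence and leaves a blur of variance $\tau$ in the direction $\mathbf 1$. The map (3.5) removes this blur. Pieces are moved as wholes in order to preserve the serial dependence. Because of the shuffling, $\widetilde\chi_i$ is not an estimate of the individual value $\chi_i$.

### 3.3 The smoothness threshold

Let $\varphi$ be the standard normal density. For $0\le\rho\le1/4$ and $\lambda\ge1$, let $P^{\rho,\lambda}$ be the stationary Markov chain with transition density
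$$\varphi(y)\,(1+\rho\sin x\,\sin\lambda y). \tag{3.6}$$
Its marginal law is exactly $\mathcal N(0,1)$, and $\rho=0$ gives Gaussian white noise $P^0$. The $C^\beta(\mathbb R^2)$ norm of the logarithm of the second factor is at most a constant times $\rho\lambda^\beta$.

**Theorem 3.4.** *Let $X$ be a standard Brownian motion, $T(n,i)=i/n$ and $0<\beta\le2$. There is a class $\mathcal P$, consisting of $P^0$ and a sequence of chains $P^{\rho_n,\lambda_n}$ with $\rho_n\lambda_n^\beta\le1$, with the following properties.*

*(a) It satisfies (NO)(i) and (NO)(iii) for all $v,a>0$. If $\beta=2$, it also satisfies all of (NO)(ii) other than the Hölder condition.*

*(b) For any randomized functions $\widetilde\chi$ of $(Y_1,\dots,Y_n)$,*
$$\liminf_n\ \sup_{P\in\mathcal P}\|\mathcal L(\widetilde\chi)-\mathcal L(\chi^\circ)\|>0 .$$

*(c) If $\beta<2$, the total variation distance between the laws of $\chi^\circ$ under $P^0$ and $P^{\rho_n,\lambda_n}$ tends to $1$, while that between the laws of $(Y_1,\dots,Y_n)$ tends to $0$.*

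## 4 Conclusion and discussions

Under (H-$r$), (NO) and (3.1), location-invariant inference on the noise is asymptotically an ordinary time series problem: the latent price costs nothing. Smoothness two is the exact boundary for this statement. Below it, the price can hide serial dependence that would be evident in the noise.

We do not claim that (3.1) is optimal. The fitting steps search over large finite families, so the construction is not a fast algorithm. We also do not treat rounding, endogenous noise, or noise with a time-varying scale. The moment estimators cited in the introduction need no density and apply in settings that ours excludes.

## A Proofs

Throughout, $n$ is large and $K$ is a constant that may change from line to line. All bounds in Sections A.1 to A.3 are uniform over the models in Theorem 3.1. We put $\Lambda=\log n$ and $d_n=n^{a/(2+a)}$. We write $a_n\prec a_n'$ if $a_n=O_P(n^{-\varepsilon}a_n')$ for some $\varepsilon>0$. By (3.2),
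$$km\asymp B\asymp\sqrt n,\qquad m\prec n^{1/4},\qquad m\vartheta^{3-r}\prec1,\qquad \ell d_n\prec m,\qquad n\ell^{-v}\to0. \tag{A.1}$$

Brackets $\langle\cdot\rangle$ denote an average over the index $i$. For laws with densities $q,q'$, put $\Gamma(Q|Q')=\int(q-q')^2/q'$. We use the inequalities $\|\cdot\|\le h$, $h^2\le2\|\cdot\|$ and $h^2\le\mathrm{KL}\le\Gamma$, the convexity of these divergences, and the subadditivity of $h^2$ over products.

The construction uses only prices inside pieces. By (NO)(i), the joint law of the noise pieces $\chi_{[i]}$ is within $Kn\ell^{-v}$ of a product law. *We may and do assume that these pieces are i.i.d. with law $P_m$.*

Let $\bar\chi_i$ be the mean of the noise in piece $i$, and $e_w$ its mean in window $w$. Condition (3.1) forces $v>4$. Since eighth moments are bounded, the moment inequality for mixing sums (Yokoyama, 1980) gives $\mathbb E(\chi_1+\dots+\chi_m)^4\le Km^2$. Hence
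$$\mathbb E\bar\chi_i^4\le Km^{-2},\qquad \mathbb Ee_w^4\le K/n. \tag{A.2}$$

### A.1 Some results about shifted stationary sequences

In this subsection $P$ is a member of $\mathcal P$, possibly translated by a constant. We write $p=e^{-H}$ for the density of $P_m$, and $S=DH$. Expectations and $L^q$ norms are under $P_m$.

**Lemma A.1.** *(a) For $u\in\mathbb R^m$,*
$$\mathbb Ee^{u\cdot\nabla H}\le e^{L|u|^2/2},\qquad h^2(P_m[u],P_m)\le K|u|^2,\qquad\Gamma(P_m[u]|P_m)\le e^{L|u|^2}-1 .$$

*(b) If finitely many vectors satisfy $|u_i|,|u_i'|\le3$ and $\langle u\rangle=\langle u'\rangle$, then*
$$h\big(\langle P_m[u]\rangle,\langle P_m[u']\rangle\big)\le K\big\langle|u-u'|\,(|u|+|u'|)\big\rangle .$$

*(c) Put $\psi(c)=m|c|+\Lambda\sqrt m|c|^\alpha+1$. Outside a set of $P_m$-probability at most $n^{-10}$,*
$$|S(x)|\le\Lambda\sqrt m,\qquad |DS(x+c\mathbf 1)-DS(x)|\le K\psi(c)\quad\text{for all }|c|\le1 .$$

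**Proof.** (a) Let $R_u=p(\cdot-u)/p$. The Hessian bound gives
$$|\log R_u-u\cdot\nabla H|\le L|u|^2/2,\qquad R_u^2\le e^{L|u|^2}R_{2u}. \tag{A.3}$$
Since $\mathbb ER_u=1$, the first and third claims follow. The second follows from the third and $h^2\le2$. This argument works in every dimension.

(b) For $|u|\le3$, (a) and (A.3) give $\|R_u-1\|_8\le K|u|$ and $\|1/R_u\|_2\le K$. The derivative of $u\mapsto R_u-u\cdot\nabla H$ in a direction $z$ is
$$(R_u-1)\,z\cdot\nabla H+O(R_u|z||u|),$$
which has $L^4$ norm at most $K|z||u|$. The linear terms cancel on averaging, so $\|\langle R_u\rangle-\langle R_{u'}\rangle\|_4$ is bounded by the right side in (b). It remains to note that
$$h^2\le\|\langle R_u\rangle-\langle R_{u'}\rangle\|_4^2\ \|1/\langle R_u\rangle\|_2,\qquad 1/\langle R_u\rangle\le\langle1/R_u\rangle.$$

(c) The bound on $S$ follows from (a). For the other bound, fix $j$ and $z\in\mathbb R^{j-1}$. Put $\phi(c,y)=V_j((z,y)+c\mathbf 1)$, and let primes denote derivatives in $c$. Each $f_c=e^{-\phi(c,\cdot)}$ is a probability density, and $|\phi''|\le L$. As in (a), $\phi'(c,\cdot)$ is sub-Gaussian under $f_c$, and we may differentiate under the integral sign. This gives $\int|f_c-f_0|\le K|c|$ and
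$$I(c):=\int\phi''f_c=\int\phi'^2f_c,\qquad |I'(c)|=\Big|\int(2\phi'\phi''-\phi'^3)f_c\Big|\le K .$$
Therefore $|\int(\phi''(c,\cdot)-\phi''(0,\cdot))f_0|\le K|c|$.

Now $DS(x+c\mathbf 1)-DS(x)$ is the sum over $j\le m$ of the increments of $D^2V_j$. Each increment is bounded by $L|c|^\alpha$, and we have just shown that its conditional mean given the past is $O(|c|)$. Azuma's inequality proves the bound for a fixed $c$, with failure probability at most $2e^{-\Lambda^2/K}$. Take a union bound over a grid of mesh $n^{-1/\alpha}$, and use the Hölder condition between grid points. ∎

Given $u=(u_1,\dots,u_N)$ with $N\le n$, let $\mathrm{Sh}(u)$ be the law of independent draws from the $P_m[u_i]$, listed in uniformly random order. Let $Q(u)=\langle P_m[u]\rangle$.

**Lemma A.2.** *If all $|u_i|\le3$, then $h^2(\mathrm{Sh}(u),Q(u)^{\otimes N})\le K\Lambda\langle|u|^2\rangle$.*

**Proof.** Write $Q=Q(u)$ and apply the chain rule for the Kullback–Leibler divergence. By convexity, each term can only increase if we also condition on the indices already drawn. When $s$ indices remain, they form a uniformly random subset, and the next draw has the average law $Q_s$ over that subset. The variance formula for sampling without replacement gives
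$$\mathbb E\,\Gamma(Q_s|Q)\le\frac1s\langle\Gamma(P_m[u]|Q)\rangle\le\frac1{sN^2}\sum_{i,i'}\Gamma(P_m[u_i]\,|\,P_m[u_{i'}])\le\frac Ks\langle|u|^2\rangle .$$
Sum over $s\le N$. ∎

**Lemma A.3.** *Let $u_i=c_i\mathbf 1+\xi_i$ for $i\le N\le n$, and put*
$$\Delta_i=m^{3/2}|c_i|^3+\sqrt m|c_i|^\beta+c_i^2+\sqrt m|c_i||\xi_i|+|\xi_i|^2 .$$
*Let $\mathcal T$ be given by (3.5), with non-random $\tau$ and $\widehat Q\in\mathcal Q_m$. Suppose that*
$$\langle c\rangle=0,\quad\max_i(\sqrt m|c_i|+|\xi_i|)\le\frac1\Lambda,\quad|\tau|\le\frac\Lambda{\sqrt n},\quad h(\widehat Q,P_m)\le\Lambda\sqrt m\,n^{-1/4}, \tag{A.4}$$
*and that, for some fixed $\varepsilon>0$,*
$$|\langle\xi\rangle|+m|\tau-\langle c^2\rangle|+\langle\Delta\rangle\le n^{-\varepsilon}\sqrt{m/n}. \tag{A.5}$$
*Then $h(Q(u)\circ\mathcal T^{-1},P_m)\prec\sqrt{m/n}$.*

**Proof.** 1) Let $E$ be the set where the bounds of Lemma A.1(c) hold and where $|z\cdot\nabla H|\le\Lambda|z|$ for $z=\xi_1,\dots,\xi_N,\langle\xi\rangle$. Then $P_m(E^c)\le n^{-9}$.

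Put $s_i=\sqrt m|c_i|+|\xi_i|$ and $\zeta_i=c_iS+\xi_i\cdot\nabla H$, so that $|\zeta_i|\le\Lambda s_i\le1$ on $E$. Expand $H$ first from $x$ to $x-c_i\mathbf 1$, and then to $x-u_i$. On $E$ this gives
$$\log R_{u_i}=\zeta_i-\tfrac12c_i^2DS+O\big(c_i^2\psi(c_i)+|\xi_i|s_i\big).$$
By (A.3), $R_{u_i}=1+\log R_{u_i}+\zeta_i^2/2+O(\Lambda^3s_i^3)$. Also $\zeta_i^2=c_i^2S^2+O(\Lambda^2|\xi_i|s_i)$. Hence
$$R_{u_i}=1+\zeta_i+\tfrac12c_i^2(S^2-DS)+O(\Lambda^3\Delta_i).$$
We average over $i$ and use (A.5). The density $q$ of $Q(u)$ then satisfies
$$q/p=1+\tfrac\tau2(S^2-DS)+O\big(\Lambda^3n^{-\varepsilon}\sqrt{m/n}\big)\quad\text{on }E. \tag{A.6}$$

2) Since $|D\widehat S|\le Lm$ and $\tau m\to0$, the map $\mathcal T$ is an increasing bi-Lipschitz bijection of each line parallel to $\mathbf 1$. It carries the density $q^*=(p\circ\mathcal T)(1-\tau D\widehat S/2)$ to $p$. So it suffices to bound $h(q,q^*)$. By (A.3),
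$$q^*/p=1+\tfrac\tau2(S\widehat S-D\widehat S)+O(\Lambda^4\tau^2m^2)\quad\text{on }E, \tag{A.7}$$
and the remainder is $\prec\sqrt{m/n}$. Both ratios are at least $1/2$ on $E$.

Both ratios are also bounded in $L^2$, by Lemma A.1(a) and the bound $q^*/p\le Ke^{|S|/\sqrt m}$. Thus $q$ and $q^*$ give mass $O(n^{-4})$ to $E^c$. Comparing (A.6) and (A.7), we are left to prove
$$\|1_E\,\Xi\|_2\prec\sqrt m,\qquad\text{where }\ \Xi=S(\widehat S-S)-D(\widehat S-S). \tag{A.8}$$

3) Put $F=\widehat H-H$, $\epsilon_n=mn^{-1/4}\prec1$ and $c=\epsilon_n^{1/4}m^{-1/2}$. Let $\widehat E$ be the set where the bounds of Lemma A.1(c) hold for $\widehat Q$. On $E\cap\widehat E$ the clipping is inactive, so $\Xi=S\,DF-D^2F$. On the same set,
$$F(x\pm c\mathbf 1)=F(x)\pm c\,DF(x)+\tfrac12c^2D^2F(x)+O(c^2\psi(c)).$$
Solve these two relations for $DF$ and $D^2F$, and use $|S|\le\Lambda/c$. On all of $E$ we also have the crude bound $|\Xi|\le K\Lambda^2m\le K\Lambda^2c^{-2}$. Together these give, almost everywhere on $E$,
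$$|\Xi(x)|\le K\Lambda^2\Big(c^{-2}\sum_{j=-1}^1\big(|F(x+jc\mathbf 1)|\wedge1\big)+\psi(c)+m1_{\widehat E^c}(x)\Big).$$

Write $h=h(\widehat Q,P_m)$. Then $\mathbb E(|F|\wedge1)^2\le K\,\mathbb E(1-e^{-F/2})^2=Kh^2$. On $E$ we have $p(x)\le Kp(x\pm c\mathbf 1)$, so the shifted terms obey the same bound. Finally $P_m(\widehat E^c)\le2h^2+2n^{-10}$. By (A.4),
$$\|1_E\Xi\|_2\le K\Lambda^2\big(c^{-2}(h+n^{-5})+\psi(c)\big)\le K\Lambda^3\sqrt m\,\big(\epsilon_n^{1/4}+m^{-\alpha/2}\big).$$
This proves (A.8). ∎

### A.2 Further auxiliary results

The first result is a form of the Hellinger-process criterion for convergence in variation (Jacod and Shiryaev, 2003, Section V.4).

**Lemma A.4.** *For each $n$, let $(O_j)$ be a finite sequence of random vectors adapted to a filtration $(\mathcal H_j)$, and let $Q_j$ be non-random laws. If $\sum_j\mathbb E\,h^2(\mathcal L(O_j|\mathcal H_{j-1}),Q_j)\to0$, then $\|\mathcal L((O_j)_j)-\bigotimes_jQ_j\|\to0$.*

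**Proof.** By convexity we may use the filtration generated by the $O_j$. Let $h_j$ be the $j$th conditional Hellinger distance. Let $l_j^2$ be the likelihood ratio of $Q_j$ to the conditional law, evaluated at $O_j$, with $l_j\ge0$. Given the past, $l_j$ has mean $1-h_j^2/2$ and second moment at most $1$.

Stop the martingale $\prod_j l_j/(1-h_j^2/2)$ just before the predictable sum $\sum h_j^2$ exceeds $\eta\le1$. It has mean $1$ and variance at most $e^{2\eta}-1$. Since $\eta$ is arbitrary, $\prod_jl_j\to1$ in probability. The total variation distance equals $\mathbb E(1-\prod_jl_j^2)^+$, which tends to $0$. ∎

Next we collect what is needed about the efficient price. Define $X_{[i]}$ and $\bar X_w$ in the same way as $Y_{[i]}$ and $\bar Y_w$. For a piece $i$ in window $w$, write
$$X_{[i]}-\bar X_{w-1}\mathbf 1=y_i\mathbf 1+\xi_i,\qquad \xi_i\cdot\mathbf 1=0 .$$
Then
$$Z_i=\chi_{[i]}+\xi_i+(y_i-e_{w-1})\mathbf 1. \tag{A.9}$$
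Let $\omega_w$ be the oscillation of $X$ over the time span of windows $w-1$ and $w$. It bounds $|y_i|$ and every coordinate of $\xi_i$ and of $y_i\mathbf 1+\xi_i$.

**Lemma A.5.** *With probability tending to one, replacing $\bar Y$ by $\bar X$ in (3.4) does not change the retained set. After this replacement, only $O_P(n^{1/6})$ eligible windows are lost, and*
$$\sum_{w\text{ retained}}\omega_w^q=O_P\big(n^{1/2-q/4}+\vartheta^{q-r}\big)\quad(q\ge2),\qquad\sqrt m\max_{w\text{ retained}}\omega_w\prec1. \tag{A.10}$$
*The averages over retained pieces satisfy*
$$\langle|\xi|^2\rangle=O_P(m^2/n),\qquad|\langle\xi\rangle|=O_P(mn^{-2/3}),\qquad\langle y\rangle^2=O_P(n^{-1/2}/m). \tag{A.11}$$

**Proof.** 1) Call an atom of $\mu$ *large* if $J(z)>\vartheta$. Large atoms arrive at a rate at most $A\vartheta^{-r}\le An^{1/6}$. So there are $O_P(\vartheta^{-r})$ of them in $[0,A]$. With probability tending to one, no span of four consecutive windows contains two, because such a span has length $O(n^{-1/2})$.

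Let $X'$ be $X$ with the jumps at large atoms removed. Its drift is bounded by $K\vartheta^{1-r}\le Kn^{1/4}$. Let $\omega'_w$ be its oscillation over the span of windows $w-2,\dots,w+1$. The Burkholder–Davis–Gundy and Kunita inequalities (Jacod and Protter, 2012, Section 2.1.5) give
$$\mathbb E\,\omega_w'^{\,q}\le K_q\big(n^{-q/4}+n^{-1/2}\vartheta^{q-r}\big),\qquad q\ge2. \tag{A.12}$$
Take $q=4$ and use $\gamma<1/8$. It follows that only $O_P(\vartheta^{-r})$ windows have $|\bar X_{w+1}-\bar X_{w-2}|>\vartheta/2$. This bounds the number of lost windows.

For each such window, the two versions of (3.4) disagree with $\mathcal F_\infty$-conditional probability at most $Kn^{-1/4}/\vartheta$, since $U$ is uniform. For any other window this probability is at most $Kn^{-1}\vartheta^{-4}$, by (A.2). The total is
$$O_P(n^{-1/4}\vartheta^{-r-1}+n^{-1/2}\vartheta^{-4})=o_P(1).$$

2) Suppose $w$ is retained and a large atom lies in the span of windows $w-1,w$. The size of that jump is within $\omega'_w$ of $\bar X_{w+1}-\bar X_{w-2}$, so $\omega_w\le2\omega_w'+2\vartheta$. If there is no such atom, then $\omega_w\le\omega'_w$. Now (A.12) gives the first part of (A.10). The second part follows on taking $q$ large, because $\theta<2\gamma$.

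3) We have $\mathbb E|\xi_i|^2\le Km^2/n$. So $\sum|\xi_i|^2=O_P(m)$ over all pieces, which gives the first bound in (A.11).

Each coordinate of the sum of the $\xi_i$ over eligible windows is the integral against $X$ of a predictable process bounded by $1$. That sum therefore has norm $O_P(\sqrt m)$. By the Cauchy–Schwarz inequality, the lost windows contribute $O_P((kn^{1/6}m)^{1/2})=O_P(n^{1/3})$. Dividing by $N\asymp n/m$ gives the second bound.

Finally, $\langle y\rangle$ is the average of $\bar X_w-\bar X_{w-1}$ over retained windows. Over all windows, both the sum and the sum of squares of these differences are $O_P(1)$. Only $O_P(B/m)$ windows are not retained. The Cauchy–Schwarz inequality gives $\langle y\rangle=O_P((Bm)^{-1/2})$. ∎

We also record the accuracy of fitting. We have $\log|\mathcal Q_j|\le Kd_n$. For $|t|\le1$, some member of $\mathcal Q_j$ is within squared Hellinger distance $Kjd_n/n$ of $P_j[t\mathbf 1]$. So by (3.3), a fit to $M\asymp n/j$ i.i.d. observations with law $Q$ satisfies
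$$\mathbb E\,h^2(\widehat Q,P_j[t\mathbf 1])\le K\big(h^2(Q,P_j[t\mathbf 1])+jd_n/n\big). \tag{A.13}$$

### A.3 Proof of the results of Section 3.2

**Proof of Theorem 3.1.** Put $\mathcal G_0=\mathcal F_\infty\vee\sigma(U,U')$. We make a series of replacements, each of which changes the $\mathcal G_0$-conditional law of the output by $o_P(1)$ in total variation.

By Lemma A.5, we may use the retained set defined from $\bar X$, which is $\mathcal G_0$-measurable. Since $B/m\ge n^{1/4}/K$, we may assume that the number $B_j$ of windows in each round lies between $B/(2m)$ and $2B/m$. We may also assume $\sqrt m\max\omega_w\le1$.

1) *The number $\tau$ can be made $\mathcal G_0$-measurable.* Put $z_i=y_i-e_{w-1}$ and $\tau^*=\langle y^2\rangle+\mathbb Ee_1^2$. Then $\tau^*$ is $\mathcal G_0$-measurable and $O_P(n^{-1/2})$. Given $\mathcal G_0$, the $e_w$ are i.i.d. and centered. Computing variances with (A.2) and (A.10), we get
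$$\langle z^2\rangle=\tau^*+O_P(n^{-3/4}). \tag{A.14}$$
Since $\bar Z_i=z_i+\bar\chi_i$, the statistic $\widehat\tau$ has three parts.

- The average of $z_iz_{i'}$ equals $\langle z^2\rangle$ minus half the average of $(y_i-y_{i'})^2$. The latter average is $O_P(gm/n)$.
- The terms $z_i\bar\chi_{i'}$, summed by window, are martingale differences. Their average has conditional variance at most $K\tau^*/(Nm)$, so it is $O_P(n^{-3/4})$.
- The terms $\bar\chi_i\bar\chi_{i'}$ with $i<i'$ are centered and uncorrelated. Their average is $O_P((ngm)^{-1/2})$.

Hence $\widehat\tau-\tau^*=O_P(n^{-1/24}(nm)^{-1/2})$. This is of smaller order than the mesh of the independently shifted grid. So $\widehat\tau$ and $\tau^*$ round to the same point with probability tending to one. We may therefore define $\tau$ from $\tau^*$, and then
$$|\tau-\tau^*-\varsigma^2|\prec(nm)^{-1/2}. \tag{A.15}$$

2) *The centering errors can be made independent of the noise.* Let $(e'_w)$ be an independent copy of $(e_w)$. We show that $e$ may be replaced by $e'$ in (A.9). Within this step, set $e_w$ or $e'_w$ to zero when its absolute value exceeds $m^{-1/2}$. By (A.2), this changes anything only with probability $O(Bm^2/n)=o(1)$.

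We may permute within each round before the global permutation. Let $O_j$ be the permuted round $j$, including the shift $G_j$. Let $Q_j(e)$ be the law it would have if the numbers $e_{w-1}$ were constants.

Let $\mathcal H_j$ be generated by $\mathcal G_0$, by $e'$, by the noise in all windows with residue $0,\dots,j$ modulo $m$, and by the shifts and permutations of rounds $1,\dots,j$. For $w$ in round $j$, the variable $e_{w-1}$ is $\mathcal H_{j-1}$-measurable, while the noise of round $j$ is independent of $\mathcal H_{j-1}$. Thus $\mathcal L(O_j|\mathcal H_{j-1})=Q_j(e)$.

After the replacement, the rounds are independent given $(\mathcal G_0,e')$, with laws $Q_j(e')$. By Lemma A.4, applied conditionally, it suffices to show that
$$\sum_j\mathbb E\big(h^2(Q_j(e),Q_j(e'))\mid\mathcal G_0\big)=o_P(1). \tag{A.16}$$
Expectations in the rest of this step are conditional on $\mathcal G_0$.

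Fix a round $j$, and let $\bar e_j$ be the average of $e_{w-1}$ over it. For its pieces put
$$u_i(e)=\xi_i+(y_i-e_{w-1}+\bar e_j)\mathbf 1.$$
Then $|u_i(e)|\le3$, and the average of $u_i(e)$ over the round does not depend on $e$. The law $Q_j(e)$ is obtained from $\mathrm{Sh}(u(e))$ by adding an independent common $\mathcal N(-\bar e_j,\varsigma^2)$ shift. Therefore
$$h(Q_j(e),Q_j(e'))\le|\bar e_j-\bar e_j'|/\varsigma+h\big(\mathrm{Sh}(u(e)),\mathrm{Sh}(u(e'))\big).$$
Since $\mathbb E(\bar e_j-\bar e'_j)^2\le Km/n$, the first term contributes at most $Km^2/(n\varsigma^2)=Kmn^{-1/4}$ to (A.16).

In the second term, Lemma A.2 replaces both laws by products. The total cost over all rounds is at most
$$K\Lambda\,\frac{m^2}B\sum_{w\text{ retained}}(\omega_w^2+n^{-1/2})=O_P(\Lambda m^2n^{-1/2}).$$

It remains to compare the products. Let $e^w$ be $e$ with only $e_{w-1}$ replaced by $e'_{w-1}$. Put $s_w=\omega_w+|e_{w-1}|+|e'_{w-1}|$, and let $\bar s_j$ be its average over the round. The change in $u_i$ has norm at most $\sqrt m|e_{w-1}-e'_{w-1}|$ in window $w$, and at most $B_j^{-1}$ times this elsewhere. Lemma A.1(b) gives
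$$h\big(Q(u(e)),Q(u(e^w))\big)\le K\frac m{B_j}|e_{w-1}-e'_{w-1}|\,(s_w+\bar s_j).$$
Apply the Efron–Stein inequality to the square root of the density of $Q(u(e))$ at each point, and integrate over $\mathbb R^m$. With (A.2), this yields
$$\begin{aligned}\mathbb E\,h^2\big(Q(u(e)),Q(u(e'))\big)&\le\sum_w\mathbb E\,h^2\big(Q(u(e)),Q(u(e^w))\big)\\&\le\frac{Km^2}{\sqrt n\,B_j^2}\sum_w(\omega_w^2+n^{-1/2}),\end{aligned}$$
where the sums run over round $j$. Multiply by the number $kB_j$ of pieces in the round and sum over $j$. Since $k/B_j\le K$, the result is $O_P(m^2n^{-1/2})=o_P(1)$. This proves (A.16).

3) *The shuffled pieces are nearly i.i.d.* We now use the untruncated $e'$ and condition on $\mathcal G=\mathcal G_0\vee\sigma(e',G)$. For a piece $i$ in window $w$ and round $j$, put
$$z_i'=y_i-e'_{w-1},\qquad t=\langle z'+G\rangle,\qquad c_i=z_i'+G_j-t .$$
Before the permutation, the pieces are independent with laws $P_m[t\mathbf 1+u_i]$, where $u_i=c_i\mathbf 1+\xi_i$. We check the conditions of Lemma A.3 for the base law $P_m[t\mathbf 1]$.

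By (A.11), (A.2) and $\mathbb E\langle G\rangle^2\le K\varsigma^2/m$, we have $t^2=O_P(n^{-1/2}/m)$. Relation (A.14) also holds for $z'$. Each round has weight at most $K/m$ in the average, so
$$\langle Gz'\rangle=O_P\big(\varsigma\,m^{-1/2}n^{-1/4}\big)=O_P(n^{-5/8}),$$
$$\langle G^2\rangle-\varsigma^2=O_P(\varsigma^2m^{-1/2})=O_P(n^{-5/8}).$$
Now $n^{-5/8}\prec(nm)^{-1/2}$. Together with (A.15), this gives $m|\tau-\langle c^2\rangle|\prec\sqrt{m/n}$ and $\tau=O_P(n^{-1/2})$.

By (A.2) and (A.10), $\langle|c|^q\rangle=O_P(n^{-q/4}+n^{-1/2}\vartheta^{q-r})$ for $2\le q\le3$. Using also (A.11) and (A.1), we obtain
$$\frac{|\langle\xi\rangle|+\langle\Delta\rangle}{\sqrt{m/n}}=O_P\Big(\frac{\sqrt m}{n^{1/6}}+\frac m{n^{1/4}}+m\vartheta^{3-r}+n^{-\alpha/4}+\vartheta^{\beta-r}+\frac1{\sqrt m}+\frac{m^{3/2}}{\sqrt n}\Big)\prec1 .$$
Finally, (A.2) gives $\max|e'_w|=O_P(n^{-1/8})$, and $\max|G_j|=O_P(\Lambda n^{-1/4})$. With (A.10), this gives $\max_i(\sqrt m|c_i|+|\xi_i|)\prec1$.

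So, with probability tending to one, $|t|\le1$ and all conditions of Lemma A.3 hold, apart from the one on $\widehat Q$. Moreover $\langle|u|^2\rangle=O_P(mn^{-1/2})$. By Lemma A.2, we may replace the shuffled pieces by an i.i.d. sample from $Q=\langle P_m[t\mathbf 1+u]\rangle$.

4) *Sharpening.* By convexity and Lemma A.1(a), $h^2(Q,P_m[t\mathbf 1])=O_P(mn^{-1/2})$. By (A.13), the fit to the first half satisfies the last condition in (A.4) with probability tending to one.

Condition on the first half and apply Lemma A.3. Since $N\le n/m$, the transformed second half is within $o_P(1)$ of an i.i.d. sample from $P_m[t\mathbf 1]$. We may replace it by such a sample, independent of the first half. The fit to this sample again satisfies (A.4) with probability tending to one. The same argument, conditionally on the second half, now applies to the first half. We may thus assume that Step 4 returns $N$ i.i.d. pieces with law $P_m[t\mathbf 1]$.

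5) *Reassembling.* The number of appended pieces is $N^*-N=O_P(kB/m)=O_P(n/m^2)$. By (A.13), drawing them from $P_m[t\mathbf 1]$ instead of the fitted law costs $O_P(d_n/m)=o_P(1)$ in squared Hellinger distance. So we may assume that all $N^*$ pieces are i.i.d. with law $P_m[t\mathbf 1]$.

Let $\Pi$ be the Markov chain $P^{(\ell)}$ translated by $t$. Under $\Pi$, the gaps are conditionally independent given the pieces. Each has the conditional law of the middle third of $\Pi_{3\ell}$ given the two outer thirds. By (NO)(i), the joint law of the pieces under $\Pi$ is within $Kn\ell^{-v}$ of $P_m[t\mathbf 1]^{\otimes N^*}$. If we filled the gaps using $\Pi$, the first $n$ values would therefore have a law within $Kn\ell^{-v}$ of $P_n[t\mathbf 1]$.

It remains to compare this filling with the actual one. For two joint laws $\Pi'$ and $\Pi''$, the triangle inequality gives
$$\int h^2\big(\Pi'(\cdot|z),\Pi''(\cdot|z)\big)\,\Pi'(dz)\le4h^2(\Pi',\Pi''). \tag{A.17}$$
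Each of the three families of segments is within $Kn\ell^{-v}$ of an i.i.d. sample of size $\asymp n/\ell$. By (A.13) and (NO)(i), each fitted law is within $O_P(\ell d_n/n+\ell^{1-v})$ of $\Pi_{3\ell}$ in squared Hellinger distance.

The values bordering a gap are independent of the fit used for that gap. Their law is within $K\ell^{1-v}$ of the corresponding marginal of $\Pi_{3\ell}$. We apply (A.17) conditionally on each fit. The sum over all gaps of the squared Hellinger distances between the two fillings is then
$$O_P\big(N^*(\ell d_n/n+\ell^{1-v})\big)=O_P(\ell d_n/m+n\ell^{-v})=o_P(1).$$

Thus, given $\mathcal G$, the first $n$ values have a law within $o_P(1)$ of $P_n[t\mathbf 1]$. Subtracting their mean removes $t$ and gives the law of $\chi^\circ$. All the distances are bounded, so they also converge in mean. ∎

**Proof of Corollary 3.2.** Measurable maps do not increase total variation, and $\Psi_n(\chi^\circ)=\Psi_n(\chi_1,\dots,\chi_n)$. Since Theorem 3.1 is conditional on $\mathcal F_\infty$, (a) follows. For (b), note that $\widetilde\chi$ depends on the prices only through the returns. Conversely, the returns can be simulated exactly from $\chi^\circ$, by adding to its increments those of an independent copy of the efficient price. ∎

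### A.4 Proof of Theorem 3.4

Fix $\eta,M>0$, and put $\rho=\eta/\sqrt n$ and $\lambda=Mn^{1/4}$. Let $\delta_n^\chi$ and $\delta_n^Y$ be the total variation distances between the laws under $P^0$ and $P^{\rho,\lambda}$ of $\chi^\circ$ and of $Y$, respectively.

1) *The noise.* Under $P^0$, the martingale
$$\Theta_n=n^{-1/2}\sum_{i=2}^n\sin\chi_{i-1}\sin\lambda\chi_i$$
converges in law to $\mathcal N(0,s^2)$, where $s^2=(1-e^{-2})/4$. The log-likelihood ratio is $\eta\Theta_n-\eta^2s^2/2+o_P(1)$.

Replacing each $\chi_i$ by $\chi_i-\bar\chi$ changes $\Theta_n$ by $o_P(1)$. This follows from the addition formula, because $\lambda\bar\chi\to0$ in probability and the sums with one or both sines replaced by cosines are also $O_P(1)$. By Le Cam's third lemma, the demeaned statistic converges to $\mathcal N(\eta s^2,s^2)$ under $P^{\rho,\lambda}$. With $\Phi$ the normal distribution function, we get
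$$\liminf_n\delta_n^\chi\ge2\Phi(\eta s/2)-1. \tag{A.18}$$

2) *The prices.* We use the second moment method. Under $P^0$, let $\chi,\chi'$ be independent draws from the conditional law of the noise given $Y$. The second moment of the likelihood ratio of $Y$ is $\mathbb E\prod_{i=2}^nF_i$, where
$$F_i=(1+\rho\sin\chi_{i-1}\sin\lambda\chi_i)(1+\rho\sin\chi'_{i-1}\sin\lambda\chi'_i).$$
The conditional law is Gaussian, with a covariance matrix $\Sigma\le I$ given by
$$z^\top\Sigma^{-1}z=\sum_iz_i^2+n\sum_i(z_i-z_{i-1})^2,\qquad z_0=0 .$$
The vectors $\chi^\pm=(\chi\pm\chi')/2$ are independent centered Gaussian vectors, with covariances $I-\Sigma/2$ and $\Sigma/2$. So we can write $\chi^+=\zeta+\zeta'$, where the $\zeta_i$ are i.i.d. $\mathcal N(0,1/2)$ and independent of $(\zeta',\chi^-)$.

Condition on $(\zeta',\chi^-)$ and reveal the $\zeta_i$ one at a time. The predictable mean of $F_i$ is
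$$f_i=1+\tfrac12\rho^2\sin\chi_{i-1}\sin\chi'_{i-1}\cos(2\lambda\chi_i^-)+O(e^{-\lambda^2/4}).$$
Thus $\prod f_i=\exp(\eta^2\Upsilon/2+o(1))$, with a uniform remainder, where
$$\Upsilon=\frac1n\sum_{i=2}^n(\sin^2\chi^+_{i-1}-\sin^2\chi^-_{i-1})\cos(2\lambda\chi_i^-),\qquad|\Upsilon|\le1 .$$
The martingale $\prod(F_i/f_i)$ has mean $1$. Its second moment is at most $e^{K\eta^2}$, since $|F_i/f_i-1|\le K\rho$. The Cauchy–Schwarz inequality gives
$$\mathbb E\prod F_i-1\le\eta^2e^{K\eta^2}\|\Upsilon\|_2+o(1). \tag{A.19}$$

3) A local average of about $\sqrt n$ prices estimates $X_{i/n}$ with mean squared error $O(n^{-1/2})$. Hence $\Sigma_{ii}\le Kn^{-1/2}$, and the terms $\sin^2\chi^-_{i-1}$ in $\Upsilon$ are negligible in $L^2$. By the independence of $\chi^+$ and $\chi^-$,
$$\mathbb E\Upsilon^2\le o(1)+\frac1{2n^2}\sum_{i,j}\sum_\pm\exp\big(-\lambda^2(\Sigma_{ii}+\Sigma_{jj}\pm2\Sigma_{ij})\big).$$
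Suppose that both $i$ and $|i-j|$ are at least $\lceil\sqrt n\rceil$. Let $z$ be the tent vector of height $1$ and half-width $\lceil\sqrt n\rceil$ centered at $i$. Then $z_i=1$, $z_j=0$ and $z^\top\Sigma^{-1}z\le5\sqrt n$. The Cauchy–Schwarz inequality gives
$$\Sigma_{ii}+\Sigma_{jj}\pm2\Sigma_{ij}\ge\frac1{5\sqrt n}.$$
Only $O(n^{3/2})$ pairs are excluded, so $\limsup\mathbb E\Upsilon^2\le e^{-M^2/5}$. By (A.19),
$$\limsup_n\delta_n^Y\le\eta\,e^{K\eta^2-M^2/20}. \tag{A.20}$$

4) *Conclusion.* By the triangle inequality, any reconstruction has error at least $(\delta_n^\chi-\delta_n^Y)/2$ under one of the two laws.

If $\beta=2$, take $\eta=M^{-2}$, so that $\rho\lambda^2=1$. For $M\ge1$ the right side of (A.18) is at least $\eta/K$. It therefore exceeds the right side of (A.20) for a large fixed $M$.

If $\beta<2$, choose for each integer $\eta$ an $M$ that makes the right side of (A.20) at most $1/\eta$. Let $(\eta_n,M_n)$ run through these pairs slowly enough, with $\eta_n,M_n\le\log n$. Then $\rho_n\lambda_n^\beta\to0$, $\delta_n^\chi\to1$ and $\delta_n^Y\to0$. After discarding finitely many $n$, this proves (b) and (c).

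For (a), the transition densities are at least $3\varphi(y)/4$, which gives (NO)(i) for every $v$. The chain rule gives $h^2(P_m^{\rho,\lambda},P_m^0)\le m\rho^2$. So all but $O(\epsilon^{-3})$ members of the class lie within $\epsilon\sqrt m$ of $P^0_m$, which gives (NO)(iii) for every $a$. When $\rho\lambda^2=1$, the Hessian of $H_m$ is tridiagonal with bounded entries, and $D^2V_m$ is bounded. ∎

### A.5 Proof of Proposition 2.1

(a) These chains are geometrically absolutely regular, uniformly over the compact parameter set. The $V_m$ are quadratic functions of at most $p+1$ variables, with bounded coefficients. The Kullback–Leibler divergence between two $m$-dimensional marginals is at most $Km$ times the squared distance between their parameters. These facts give (i), (ii) and (iii).

(b) Consider the vector $\pi_j(c)$ of log-probabilities of $I_j$ given observations $x_1+c,\dots,x_{j-1}+c$, taken modulo constants. It obeys the recursion
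$$\pi_{j+1}=\Psi\big(\pi_j-V(x_j+c-s(\cdot))\big),\qquad\Psi(y)_q=\log\sum_{q'}e^{y_{q'}}\,\mathbb P(I_1=q|I_0=q').$$
The derivatives of $\Psi$ of each positive order are bounded. The lower bound on the transition probabilities makes its differential a uniform strict contraction in the oscillation norm. So the filter forgets its initial value geometrically. Together with the geometric mixing of $I$, this gives (i).

Differentiate the recursion twice in $c$. The contraction bounds $\pi_j'$, $\pi_j''$ and the $\alpha$-Hölder constant of $\pi_j''$, uniformly in $j$ and $x$. The conditions on $D^2V_j$ follow. Next,
$$\partial_i\partial_jH_m=1_{\{i=j\}}\mathbb E\big(V''(u_i)\mid x\big)-\operatorname{Cov}\big(V'(u_i),V'(u_j)\mid x\big).$$
Given the observations, $I$ is an inhomogeneous Markov chain satisfying a uniform Doeblin condition. The covariances therefore decay geometrically in $|i-j|$, which completes (ii).

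For (iii), approximate $s$ and the transition matrix within $\eta/K$. Approximate $V$ uniformly within $\eta/K$ on an interval of length $K\log(2/\eta)$, outside which the densities have mass at most $\eta^2/K$. The logarithm of the number of choices is at most $K\eta^{-1/\beta}\log^K(2/\eta)$. The laws of $(I_i,\chi_i)_{i\le m}$, and hence those of $(\chi_i)_{i\le m}$, are then within Hellinger distance $\eta\sqrt m$.

(c) Since $F$ is bounded, the $p$-step kernels satisfy a uniform Doeblin condition, which gives (i). For $j\le p$, the function $H_j-\sum_{i\le j}V(x_i)$ is minus the logarithm of a mixture of products of the $e^{-F}$. It is therefore bounded in $C^s$, and (ii) follows.

For (iii), approximate $F$ and $H_p-\sum_{i\le p}V(x_i)$ uniformly within $\eta/K$ on a cube of side $K\log(2/\eta)$. The logarithm of the number of choices is at most $K\eta^{-(p+1)/s}\log^K(2/\eta)$. The initial and one-step log-likelihood ratios are bounded, and are $O(\eta)$ outside a set of probability $O(\eta^2)$. By the chain rule, the Kullback–Leibler divergence between the $m$-dimensional marginals is $O(m\eta^2)$. ∎
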